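# A Sharp Regularity Threshold for Partial-State DADS Control with Heat-Flux Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis and Krstic showed that Deadzone-Adapted Disturbance Suppression (DADS) control regulates a scalar ODE coupled in-domain to an unmeasured heat equation, for all bounded time-varying coupling coefficients. We study how far this extends when the ODE sets the boundary value of the heat equation and receives its boundary flux. The size of the two boundary coefficients remains irrelevant, but their regularity in time becomes decisive.

Suppose that both coefficients have a concave modulus of continuity $\omega$, up to an unknown factor. If $\int_0^1\omega^2(s)s^{-3/2}ds<\infty$, the original DADS controller achieves practical regulation without gain drift. If the integral diverges, a single smooth and arbitrarily small pair of coefficients defeats every time-invariant, finite-dimensional controller that is Lipschitz on bounded sets: a small vanishing disturbance makes the closed loop unbounded. This holds even if the controller knows the plant and measures its full $L^2$ state.

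For Hölder coefficients with positive exponents, the exact condition is $\alpha_1+\alpha_2>1/2$. If the flux coefficient is merely bounded, the exact condition on the other coefficient is $\int_0^1\omega^2(s)s^{-2}ds<\infty$.

## 1. Introduction

Unmeasured dynamics are a basic source of difficulty in robust adaptive control. A design based on the small-gain theorem [10] needs a bound on the strength of their interconnection with the measured state. Increasing the gain while the output lies outside a deadzone, as in $\lambda$-tracking [9], is one way to work without prior bounds.

The DADS controller of Karafyllis and Krstic [12, 13] joins this idea with nonlinear damping. In [14] they showed that it handles matched unmodeled dynamics of unknown strength. Their Theorem 3 treats a reaction-diffusion PDE coupled in-domain to a scalar ODE. Its estimates depend on the time-varying coefficients only through their magnitudes, and they coincide with the estimates for a planar ODE analogue. The paper closes by proposing other PDEs and boundary conditions. Later work treats heat, transport and damped wave equations [15] and strict-feedback systems [11].

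This note locates a limit of that program. We add to the plant of [14] the coupling that arises in thermal contact: the ODE sets the boundary value of the PDE and is driven by the flux at the same endpoint. Each direction has its own unknown time-varying coefficient. For the three families of coefficient classes listed in the abstract, we prove a dichotomy.

* Above an explicit regularity threshold, the controller of [14] works unchanged for couplings of any size. So does the cubic law $u=-y^3-\exp(z)y$ with the same gain update. The boundary-value coefficient is taken locally Lipschitz so that the flux is a function, but its Lipschitz constants enter no estimate.
* When the threshold condition fails, one arbitrarily weak smooth coupling defeats all time-invariant, finite-dimensional controllers that are Lipschitz on bounded sets. An arbitrarily weak coupling can also force finite-time blow-up against any given controller whose right-hand sides are bounded on bounded sets.

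The closest earlier result is Theorem 1 of [15]. Its hypotheses imply that a bounded output produces a bounded perturbation of the ODE. Funnel control with infinite-dimensional internal dynamics relies on the same property [2, 8]. The property fails here even for constant coefficients, because the flux behaves like a half-derivative of the boundary value. The funnel results [7, 17] use passivity of a linear time-invariant plant instead. Flux couplings with constant coefficients appear in [1, 19]. We know of no earlier regularity threshold for the present control problem.

Several classical ideas enter the proofs. Sufficiency uses Young's dyadic argument [20] and the Doss–Sussmann change of variables [5, 18]. Necessity uses the fact that small, fast oscillations can produce a finite drift [16], and a discretization of concave functions familiar from interpolation theory [3]. Concatenating ever faster oscillations of a coefficient goes back at least to the wave-equation counterexamples in [4]. A Hölder threshold for a different parabolic question, maximal regularity, is studied in [6].

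Section 2 states the positive result and the characterization. Section 3 states the two lower bounds. Section 4 contains all proofs, and Section 5 records what remains open.

**Notation and Basic Notions.**

* $\mathbb R_+=[0,\infty)$ and $x^+=\max(x,0)$. The norm of $L^2(0,1)$ is $\|\cdot\|$, the essential supremum norm in time is $\|\cdot\|_\infty$, and $w[t]=w(t,\cdot)$.
* $(f*g)(t)=\int_0^tf(t-s)g(s)ds$. When negative times are needed, a signal given for $t\ge0$ is extended by its value at $0$.
* For bounded $f$, set $\omega_f(s)=\sup_{|t-t'|\le s}|f(t)-f(t')|$ and
$$[f]_\alpha=\Big(\int_0^\infty\frac{\omega_f^2(s)}{s^{1+2\alpha}}ds\Big)^{1/2}\quad(0<\alpha\le1/2),\qquad [f]_0=0 .$$
Monotonicity of $\omega_f$ gives $\omega_f(s)\le[f]_\alpha s^\alpha$ for $0<\alpha\le 1/2$.
* A *modulus* is a continuous, concave, non-decreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega\not\equiv0$.
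* Practical Input-to-Output Stability (p-IOS), the practical Uniform Bounded-Input-Bounded-State property (p-UBIBS) and zero practical Output Asymptotic Gain (zero p-OAG) have the meanings given in [14]. The corresponding estimates are written out in Theorem 1.

## 2. Main Results

We consider the system
$$w_t=pw_{xx}+\theta_1(t)K(x,y),\qquad w(t,0)=\sigma_1(t)G(y),\qquad w(t,1)=0,\tag{2.1}$$
$$\dot y=u+\theta_2(t)L(w)-\sigma_2(t)w_x(t,0)+d(t),\tag{2.2}$$
where $x\in(0,1)$ and $y,u\in\mathbb R$. The constant $p>0$, the signals $\theta=(\theta_1,\theta_2)$, $\sigma=(\sigma_1,\sigma_2)$, $d$, and the maps $K,L,G$ are unknown. The case $\sigma=0$ is system (3.1) of [14].

**Assumption (A):** *The maps $K:[0,1]\times\mathbb R\to\mathbb R$ and $L:L^2(0,1)\to\mathbb R$ are continuous, $G\in C^1(\mathbb R)$, and*
$$|K(x,y)|\le|y|,\qquad |L(w)|\le\|w\|,\qquad G(0)=0,\qquad |G'(y)|\le1.\tag{2.3}$$
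*The signals $\theta,\sigma,d$ are bounded and measurable, and $\sigma_1$ is locally Lipschitz.*

Put $\lambda_n=pn^2\pi^2$, $g=\sigma_1G(y)$ and $f=\theta_1K(\cdot,y)$. Let $w_n,f_n$ be the coefficients of $w,f$ in the basis $\sqrt2\sin(n\pi x)$, $n\ge1$.

For a locally integrable input $u$, a *solution* on $[0,T)$ consists of a locally absolutely continuous $y$ and a function $w\in C^0([0,T);L^2(0,1))$. They must satisfy (2.2) a.e., together with the weak form of (2.1):
$$\dot w_n=-\lambda_nw_n+\sqrt2\,pn\pi\,g+f_n,\qquad n\ge1.\tag{2.4}$$
Lemma 3 below shows that $w[t]\in C^1([0,1])$ for a.e. $t$, so the flux in (2.2) has its classical meaning.

By a *Lipschitz controller* we mean a system
$$u=U(y,w,z),\qquad \dot z=F(y,w,z),\qquad z\in\mathbb R^l,\tag{2.5}$$
where $U,F$ are Lipschitz on bounded subsets of $\mathbb R\times L^2(0,1)\times\mathbb R^l$.

**Lemma 1:** *In addition to Assumption (A), let $G\in C^2$, let $K$ be locally Lipschitz in $y$ uniformly in $x$, and let $L$ be Lipschitz on bounded sets. Then (2.1), (2.2), (2.5) has a unique maximal solution from every initial state. If this solution is bounded, it exists for all $t\ge0$.*

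A *DADS controller* is a Lipschitz controller that measures only $y$ and has the form
$$u=-k(y,z)y,\qquad \dot z=\Gamma\exp(-z)\big(y^2/2-\varepsilon\big)^+,\qquad z\in\mathbb R,\tag{2.6}$$
$$k(y,z)\ge c\big(y^2+\exp(z)\big),\tag{2.7}$$
where $k$ is locally Lipschitz and $c,\Gamma,\varepsilon>0$. This class contains the seventh-order laws (3.11) of [14] and (3.6) of [15].

For $\alpha\in(0,1/2]$ define
$$\|\sigma\|_{(\alpha)}=\|\sigma\|_\infty+[\sigma_1]_\alpha+[\sigma_2]_{1/2-\alpha}.$$

**Theorem 1:** *Fix a DADS controller, $p,S>0$ and $\alpha\in(0,1/2]$, and put $\kappa=p\pi^2/2$. There exist $\Lambda,B>0$ with the following property. If Assumption (A) holds and $\|\theta\|_\infty+\|\sigma\|_{(\alpha)}\le S$, then every solution of (2.1), (2.2), (2.6) satisfies, on its interval of existence,*
$$|y(t)|+\|w[t]\|\le3e^{-\kappa t}r_0+\|d\|_\infty+\Lambda,\tag{2.8}$$
$$z(0)\le z(t)\le\ln\Big(e^{z(0)}+B\big(1+r_0+\|d\|_\infty\big)^5\Big),\tag{2.9}$$
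*where $r_0=|y(0)|+\|w[0]\|$. Every solution defined on $\mathbb R_+$ also satisfies*
$$\limsup_{t\to\infty}|y(t)|\le\sqrt{2\varepsilon},\qquad \limsup_{t\to\infty}\|w[t]\|\le\sqrt{2\varepsilon}\Big(\frac{\|\theta_1\|_\infty}{p\pi^2}+c_0\|\sigma_1\|_\infty\Big),\tag{2.10}$$
*where $c_0$ is an absolute constant.*

These estimates give p-IOS, p-UBIBS, and zero p-OAG for the output $y$. The controller needs no knowledge of $p$, $S$ or $\alpha$. In (2.8), the coupling affects only the constant $\Lambda$. Under the hypotheses of Lemma 1, all maximal solutions are global.

For $\alpha=1/2$, no continuity of $\sigma_2$ is required. This case also covers nonlinear measurable functionals with $|L(w)|\le\|w\|+|w_x(0)|$. Indeed, along a solution we can write $\theta_2L(w)=\tilde\theta_2\|w\|-\tilde\sigma_2w_x(t,0)$ with measurable coefficients bounded by $|\theta_2|$.

To describe the sharpness of Theorem 1, fix a pair $(\omega_1,\omega_2)$. Let $\Sigma_\delta$ be the set of measurable $\sigma$ such that, for all $t,t'\ge0$ and $i=1,2$,
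$$|\sigma_i(t)|\le\delta,\qquad |\sigma_i(t)-\sigma_i(t')|\le\delta\,\omega_i(|t-t'|).$$
We study the following three families, in which $\omega$ is any modulus.

| Family | Pair $(\omega_1,\omega_2)$ | Condition |
|---|---|---|
| I | $(\omega,\omega)$ | $\int_0^1\omega^2(s)s^{-3/2}ds<\infty$ |
| II | $(s^{\alpha_1},s^{\alpha_2})$ with $\alpha_1,\alpha_2\in(0,1]$ | $\alpha_1+\alpha_2>1/2$ |
| III | $(\omega,2)$, so that $\sigma_2$ is merely bounded | $\int_0^1\omega^2(s)s^{-2}ds<\infty$ |

A pair from one of these families is *regular* if its condition holds, and *rough* otherwise. For example, in Family I a modulus equal to $s^{1/4}|\ln s|^{-\gamma}$ near $0$ is regular exactly when $\gamma>1/2$.

The lower bounds need only the linear special case
$$w_t=pw_{xx},\qquad w(t,0)=\sigma_1y,\qquad w(t,1)=0,\qquad \dot y=u-\sigma_2w_x(t,0)+d.\tag{2.11}$$

**Theorem 2:** *For a pair from Family I, II or III, the following are equivalent.*

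*(a) The pair is regular.*

*(b) For all $p,\delta>0$, every DADS controller guarantees (2.8)–(2.10), with constants common to all plants that satisfy Assumption (A), $\|\theta\|_\infty\le\delta$ and $\sigma\in\Sigma_\delta$.*

*(c) For some $p,\delta>0$, some Lipschitz controller and some initial state, the maximal solution of (2.11), (2.5) is bounded for every smooth $\sigma\in\Sigma_\delta$ and every $d$ with $\|d\|_\infty\le\delta$.*

Thus, within these families, if any Lipschitz controller tolerates sufficiently weak couplings, then DADS tolerates couplings of every strength.

## 3. Rough couplings cannot be dominated by feedback

The first lower bound uses one fixed linear plant with smooth coefficients. The controller may be designed with full knowledge of that plant.

**Theorem 3:** *Let the pair be rough and let $p,\delta>0$. There exists a smooth $\sigma\in\Sigma_\delta$, tending to zero at infinity, with the following property. For every Lipschitz controller and every initial state, there is a piecewise constant disturbance with $\|d\|_\infty\le\delta$ and $d(t)\to0$ for which the maximal solution of (2.11), (2.5) is unbounded.*

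The second lower bound allows discontinuous and time-varying controllers, and controllers with memory. It requires only a locally absolutely continuous controller state $z$ and an inequality
$$|u(t)|+|\dot z(t)|\le\rho\Big(\sup_{0\le s\le t}\big(|y(s)|+\|w[s]\|+|z(s)|\big)\Big)\quad\text{a.e.}\tag{3.1}$$
The function $\rho$ may grow arbitrarily fast.

**Theorem 4:** *Let the pair be rough. Let $p,\delta,T_0>0$, $H\ge1$, and a non-decreasing $\rho:\mathbb R_+\to\mathbb R_+$ be given. There exist $T\in(0,T_0]$ and $\sigma\in\Sigma_\delta$, smooth on $[0,T)$, such that every solution of (2.11) on $[0,T)$ that satisfies (3.1) and*
$$|y(0)|\ge1/H,\qquad |y(0)|+\|w[0]\|+|z(0)|+\|d\|_\infty\le H$$
*has $|y(t)|\to\infty$ as $t\to T$. For a Lipschitz controller obeying (3.1), the solutions with these data do exist on $[0,T)$.*

The following calculation is only a guide to the mechanism. At a high frequency $\xi$, the map from the boundary value to $-w_x(t,0)$ acts approximately as multiplication by $\sqrt{i\xi/p}$. If $\sigma_1=\sigma_2=a\cos(\xi t)$, then (2.11) behaves on average like
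$$\dot y=a^2\sqrt{\xi/(8p)}\;y+u+d.$$
An amplitude of order $\xi^{-1/4}$ therefore creates an unstable pole of order one. Contributions from different octaves add up, which leads to the integral in Family I.

The rigorous statement is the next lemma. It says that an arbitrarily weak rough coupling can multiply $y$ by any factor in any given time.

**Lemma 2:** *Let the pair be rough, and let $p,A>0$ and $\tau,\delta\in(0,1]$. There exist a smooth $\sigma\in\Sigma_\delta$ with compact support in $(0,\tau)$, and a continuous non-decreasing $\varphi$ with $\varphi(0)=0$ and $\varphi(\tau)=A$, such that the following holds. For all integrable $u,d$, every solution of (2.11) satisfies*
$$\big|e^{-\varphi(t)}y(t)-y(0)\big|\le2\int_0^t|u+d|\,ds+\delta\big(|y(0)|+\|w[0]\|\big)\tag{3.2}$$
*at all times $t\le\tau$ in its interval of existence.*

## 4. Proofs of Main Results

Throughout, $\kappa=\lambda_1/2$ and $r_0=|y(0)|+\|w[0]\|$. The letter $C$ denotes positive constants that may change from line to line and may always depend on $p$.

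For $t>0$ define
$$N(t)=2\sum_{n\ge1}e^{-\lambda_nt},\qquad \nu=-\dot N,\qquad M(t)=\Big(2\sum_{n\ge1}n^2\pi^2e^{-2\lambda_nt}\Big)^{1/2}.$$
These kernels satisfy
$$t^{1/2}N(t)+t^{3/2}\nu(t)+t^{3/4}M(t)\le Ce^{-3\kappa t/2},\qquad e^{-\lambda_1t}\le N(t)\le M(t).\tag{4.1}$$
The first bound follows from $e^{-\lambda_nt}\le e^{-3\kappa t/2}e^{-\lambda_nt/4}$ and comparison with Gaussian integrals. The bound $N\le M$ follows from the Cauchy–Schwarz inequality. By scaling, $c_0:=p\int_0^\infty M(t)dt$ does not depend on $p$.

Define
$$Df(t)=\int_0^\infty\nu(s)\big(f(t)-f(t-s)\big)ds,\qquad \bar Df(t)=\int_0^\infty\nu(s)\big|f(t)-f(t-s)\big|ds.$$
If $f$ is locally absolutely continuous and constant for $t\le0$, Fubini's theorem gives
$$Df=N*\dot f,\qquad \bar Df\le N*|\dot f|\qquad\text{a.e.}\tag{4.2}$$
Splitting the increment of a product gives
$$|D(f_1f_2)-f_1Df_2|\le\|f_2\|_\infty\bar Df_1.\tag{4.3}$$
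Finally, $D$ multiplies $e^{i\xi t}$ by
$$\hat D(\xi)=\int_0^\infty\nu(s)(1-e^{-i\xi s})ds=\sum_{n\ge1}\frac{2i\xi}{\lambda_n+i\xi}.$$
Every term of this series has non-negative real part, and the real part is at least $1$ when $\lambda_n\le\xi$. Together with (4.1), this gives
$$|\hat D(\xi)|\le C|\xi|^{1/2}\quad(\xi\in\mathbb R),\qquad \operatorname{Re}\hat D(\xi)\ge\tfrac12\sqrt{\xi/\lambda_1}\quad(\xi\ge\lambda_1).\tag{4.4}$$

The next lemma shows that the regularity of $\sigma$ enters only through the scalar function
$$X(t)=\int_0^t\sigma_2(s)D\sigma_1(s)\,ds,\tag{4.5}$$
which vanishes for $t\le0$.

**Lemma 3:** *Under Assumption (A), if $y$ is locally absolutely continuous and (2.4) holds, then $w[t]\in C^1([0,1])$ for a.e. $t$ and*
$$\|w[t]\|\le e^{-\lambda_1t}\|w[0]\|+p\|\sigma_1\|_\infty(M*|y|)(t)+\|\theta_1\|_\infty\int_0^te^{-\lambda_1(t-s)}|y(s)|ds.\tag{4.6}$$
*If $\|\theta\|_\infty,\|\sigma\|_\infty\le S$, every solution of (2.1), (2.2) satisfies, a.e.,*
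$$\dot y=u+d+\dot XG(y)+R,\qquad |R|\le(p+2)(S+S^2)\big(\bar Dy+|y|+M*|y|+r_0M\big).\tag{4.7}$$

**Proof:** Variation of constants in (2.4) and Minkowski's inequality give (4.6).

The coefficients of $v=w-(1-x)g$ satisfy $\dot v_n=-\lambda_nv_n+f_n-\sqrt2\,\dot g/(n\pi)$. Hence
$$\sqrt2n\pi v_n(t)=\sqrt2n\pi\Big(e^{-\lambda_nt}w_n(0)+\int_0^te^{-\lambda_n(t-s)}f_n\,ds\Big)-2e^{-\lambda_nt}g(0)-2\int_0^te^{-\lambda_n(t-s)}\dot g\,ds.$$
The sum over $n$ of the absolute values is at most $M\|w[0]\|+M*\|f\|+N|g(0)|+N*|\dot g|$, which is locally integrable. So the sine series of $v[t]$ converges in $C^1([0,1])$ for a.e. $t$, and
$$-w_x(t,0)=g+Ng(0)+N*\dot g+q,\qquad |q|\le M\|w[0]\|+M*\|f\|,\tag{4.8}$$
where $q$ is linear in $(w[0],f)$.

By (4.2), (4.3) and $|G'|\le1$, we have $|N*\dot g-G(y)D\sigma_1|\le S\bar Dy$. Insert (4.8) into (2.2), and bound the other terms by (2.3), (4.1) and (4.6). This gives (4.7). ◁

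**Proof of Lemma 1:** Take $(\dot y,\dot z)$ as the unknown, in the unit ball of $L^1(0,\tau)$. With the initial state fixed, it determines $y,z,g,f,w$ by maps that are Lipschitz into the corresponding sup norms. It also determines $\dot g=\dot\sigma_1G(y)+\sigma_1G'(y)\dot y$ by a map that is Lipschitz into $L^1$.

By (4.1) and (4.8), the right-hand sides of the equations for $\dot y,\dot z$ define a map into $L^1(0,\tau)$ whose size and Lipschitz constant are $O(\tau^{1/4})$. This is uniform over bounded sets of initial states and initial times. The contraction principle gives local existence and uniqueness. The uniformity allows every bounded solution to be continued. ◁

**Lemma 4:** *Let $\sigma_1$ be locally Lipschitz and $\|\sigma\|_{(\alpha)}\le S$. With $C=C(p,\alpha,S)$, the following hold for all $t\in\mathbb R$.*

*(i) If $0<\alpha<1/2$, then $|X(t+h)-X(t)|\le Ch^{1/2+\alpha}$ for $0<h\le1$.*

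*(ii) If $\alpha=1/2$, then $\int_t^{t+1}\dot X^2ds\le C$.*

**Proof:** (i) Put $\beta=1/2-\alpha$ and $Y(t)=\int_0^tD\sigma_1\,ds$. The two sides of the identity
$$\int_t^{t+h}\big(\sigma_1(r)-\sigma_1(r-s)\big)dr=\int_{t-s}^t\big(\sigma_1(r+h)-\sigma_1(r)\big)dr$$
are bounded in absolute value by $h\omega_{\sigma_1}(s)$ and $s\omega_{\sigma_1}(h)$, respectively. Integrate against $\nu(s)ds$, using the first bound for $s>h$ and the second for $s\le h$. Since $\omega_{\sigma_1}$ is monotone, we obtain
$$|Y(t+h)-Y(t)|\le Ch\int_h^\infty\omega_{\sigma_1}(s)s^{-3/2}ds\le Ch^{1/2+\alpha}.\tag{4.9}$$

For $j\in\mathbb Z$ put
$$h_j=2^{-j}h,\qquad e_j=h_j^{-\alpha}\omega_{\sigma_1}(h_j),\qquad e'_j=h_j^{-\beta}\omega_{\sigma_2}(h_j).$$
Comparing with the seminorm integrals over $[h_j,2h_j]$ shows that both sequences $e,e'$ have $\ell^2$ norm at most $C$.

For $j\ge0$, let $I_j$ be the left-point Riemann sum for $\int_t^{t+h}\sigma_2\,dY$ with $2^j$ equal steps. Since $\sigma_2$ is continuous, $I_j\to X(t+h)-X(t)$. By (4.9), $|I_0|\le Ch^{1/2+\alpha}$.

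The difference $I_j-I_{j-1}$ consists of $2^{j-1}$ products of an increment of $\sigma_2$ and an increment of $Y$, each over a step $h_j$. The first inequality of (4.9) gives
$$|I_j-I_{j-1}|\le Ch\,\omega_{\sigma_2}(h_j)\sum_{i<j}h_i^{-1/2}\omega_{\sigma_1}(h_i)=Ch\sum_{i<j}2^{-\beta(j-i)}e_ie'_j.$$
Apply the Cauchy–Schwarz inequality for each fixed value of $j-i$. It shows that these bounds sum over $j$ to at most $Ch$, which proves (i).

(ii) Let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[t,t+1]$, and supported in $[t-1,t+2]$. Put $f=\chi\sigma_1$. By (4.3), $|D\sigma_1|\le|Df|+C$ on $[t,t+1]$. By (4.4) and Plancherel's theorem,
$$\int_{\mathbb R}|Df|^2\le C\int_{\mathbb R}|\xi||\hat f(\xi)|^2d\xi\le C\int_0^\infty\frac{\|f-f(\cdot-s)\|^2_{L^2(\mathbb R)}}{s^2}ds\le C[f]^2_{1/2}\le C.$$
Here $f-f(\cdot-s)$ is supported in a set of measure at most $6$, and $\omega_f(s)\le\omega_{\sigma_1}(s)+S\min(s,1)$. Since $\sigma_2$ is bounded, (ii) follows. ◁

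**Proof of Theorem 1:** In this proof, $C$ depends only on $p,\alpha,S,c$. Put
$$W(t)=e^{-\kappa t}r_0+\|d\|_\infty+1.$$

*Step 1: Removal of the fast part of $X$.* We write $\dot X=b+\dot Z$, where $Z$ is locally Lipschitz, uniformly continuous and zero for $t\le0$, and
$$|Z|\le\tfrac14,\qquad \bar DZ\le C,\qquad \int_t^{t+1}b^2ds\le C.$$
For $\alpha=1/2$, take $Z=0$ and use Lemma 4(ii). For $\alpha<1/2$, take $Z(t)=X(t)-h^{-1}\int_{t-h}^tX\,ds$ with a small fixed $h$. Lemma 4(i) makes $|Z|\le1/4$ and makes $b=(X(t)-X(t-h))/h$ bounded. It also gives $\omega_Z(s)\le C\min(s^{1/2+\alpha},1)$, which is integrable against $\nu$.

Let $\Psi$ be the flow of $G$, so that $\partial_\zeta\Psi(\zeta,\eta)=G(\Psi(\zeta,\eta))$ and $\Psi(0,\eta)=\eta$. By (2.3), $\Psi(\zeta,0)=0$, and $\partial_\eta\Psi\in[3/4,4/3]$ when $|\zeta|\le1/4$.

Define $\eta$ by $y=\Psi(Z,\eta)$. Then $\eta(0)=y(0)$, the signs of $\eta$ and $y$ agree, and $\frac34|\eta|\le|y|\le\frac43|\eta|$. Equation (4.7) becomes
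$$\partial_\eta\Psi(Z,\eta)\,\dot\eta=u+E,\qquad E=d+bG(y)+R.$$
Since $u=-k(y,z)y$ with $k>0$, we have a.e.
$$\frac{d}{dt}|\eta|\le-\tfrac34|u|+\tfrac43|E|,\qquad |\dot\eta|\le\tfrac43\big(|u|+|E|\big).\tag{4.10}$$
Also,
$$|y(t)-y(t')|\le\tfrac43|\eta(t)||Z(t)-Z(t')|+\tfrac43|\eta(t)-\eta(t')|.\tag{4.11}$$
Hence $\bar Dy\le C(|y|+\bar D\eta)$, and
$$|E|\le|d|+|b||y|+C\big(\bar D\eta+|y|+M*|y|+r_0M\big).\tag{4.12}$$

*Step 2: An integral bound on the input.* The flux depends on $\dot y$, and therefore on $u$. We need an estimate that does not deteriorate as the gain grows. For fixed $t$ write
$$\langle f\rangle=\int_0^te^{-\kappa(t-s)}|f(s)|ds.$$
Then $\langle f_1*f_2\rangle\le\langle f_2\rangle\int_0^\infty e^{\kappa s}|f_1|ds$. Moreover, $\langle M\rangle\le Ce^{-\kappa t}$ and $\langle b^2\rangle\le C$.

Splitting the integral that defines $\bar D\eta$ at $s=h\in(0,1]$ gives
$$\bar D\eta\le(N1_{(0,h)})*|\dot\eta|+N(h)|\eta|+(\nu1_{(h,\infty)})*|\eta|+r_0N.$$
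Combine this with (4.1), (4.10), (4.12), $|by|\le b^2+y^2$ and $|y|\le1+y^2$. We obtain
$$\langle E\rangle\le Ch^{1/2}\big(\langle u\rangle+\langle E\rangle\big)+C_h\big(\langle y^2\rangle+W(t)\big),$$
where only $C_h$ depends on $h$. All terms are finite.

Fix $h$ so that $Ch^{1/2}\le1/10$. Since $|u|\ge c|y|^3$, we have $C_hy^2\le|u|/10+C$. It follows that $\langle E\rangle\le\langle u\rangle/4+CW(t)$.

Integrating the first inequality in (4.10) with the weight $e^{-\kappa(t-s)}$ gives
$$|\eta(t)|+\tfrac34\langle u\rangle\le e^{-\kappa t}r_0+\kappa\langle\eta\rangle+\tfrac43\langle E\rangle.$$
Since $\kappa|\eta|\le|u|/12+C$, we conclude that
$$|y(t)|+\langle u\rangle+\langle\dot\eta\rangle\le CW(t),\qquad \langle y\rangle\le CW(t)^{1/3}.\tag{4.13}$$
The last bound uses Hölder's inequality and $|u|\ge c|y|^3$.

*Step 3: Short time windows.* Let $\tau\in(0,1]$ and $I=[(t-\tau)^+,t]$. By (4.1), for $0\le s\le t$,
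$$\int_{I\cap[s,t]}M(r-s)dr\le C\tau^{1/4}e^{-\kappa(t-s)}.$$
Thus $\int_IM\le C\tau^{1/4}e^{-\kappa t}$ and $\int_I(M*|f|)\le C\tau^{1/4}\langle f\rangle$. We also have $\bar D\eta\le M*|\dot\eta|$, $\int_I|b|\le C\tau^{1/2}$, and $W\le e^\kappa W(t)$ on $I$. So (4.12) and (4.13) give
$$\int_I|E|\,ds\le C\tau^{1/4}W(t).\tag{4.14}$$
By (4.10), for every $t'\in I$,
$$|y(t)|\le\tfrac{16}9|y(t')|+C\tau^{1/4}W(t).\tag{4.15}$$
If $t\ge\tau$, then (4.13) provides a point $t'\in I$ with
$$c\big(|y(t')|^3+e^{z(t')}|y(t')|\big)\le|u(t')|\le CW(t)/\tau.\tag{4.16}$$

Now restrict $\tau$ by $e^{\kappa\tau}\le9/8$. In (4.15), use $t'=0$ if $t<\tau$, and the point from (4.16) otherwise. In (4.6), split the convolution at lag $\tau$, which gives
$$(M*|y|)(t)\le C\tau^{1/4}W(t)+C\tau^{-3/4}\langle y\rangle.$$
Adding the resulting estimates yields
$$|y(t)|+\|w[t]\|\le2e^{-\kappa t}r_0+C\tau^{1/4}W(t)+C\tau^{-3/4}W(t)^{1/3}.$$
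Fix $\tau$ so that the middle term is at most $W(t)/2$. The last term is then at most $W(t)/2+C$. This proves (2.8).

*Step 4: Boundedness of the gain.* The function $z$ is non-decreasing. Put $W_0=W(0)$. For any $\tau\in(0,1]$ and $t\ge\tau$, (4.15) and (4.16) give
$$|y(t)|\le C\tau^{-1}W_0e^{-z(t-\tau)}+C\tau^{1/4}W_0.$$
Take $\tau=\gamma W_0^{-4}$, where $\gamma\in(0,1]$ satisfies $C\gamma^{1/4}\le\sqrt{\varepsilon/2}$. Then $|y(t)|\le\sqrt{2\varepsilon}$, and hence $\dot z(t)=0$, whenever
$$e^{z(t-\tau)}\ge C\gamma^{-1}\sqrt{2/\varepsilon}\;W_0^5.$$
Once $e^z$ is at or above this level, it can therefore grow for at most one more unit of time. Its derivative is at most $C\Gamma W_0^2$ by (4.13). This proves (2.9).

*Step 5: Asymptotic estimates.* For a global solution, $y$ and $z$ are bounded, and so is $u$. By (4.10) and (4.14), $\eta$ is uniformly continuous. By (4.11), so is $y$. Estimate (2.9) shows that $(y^2/2-\varepsilon)^+$ is integrable, so it tends to zero by Barbălat's lemma. This is the first estimate in (2.10). The second follows from (4.6). ◁

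We turn to the lower bounds. For rough pairs, $X$ can have a non-zero limit while $\sigma$ tends to zero.

**Lemma 5:** *Let the pair be rough, let $\tau\in(0,1]$, and let $\chi$ be smooth with compact support in $(0,\tau)$. For all large integers $m$ there are smooth $\sigma^m\in\Sigma_{C/m}$, with compact support in $(0,\tau)$, whose functions (4.5) satisfy*
$$X^m(t)\to\int_0^t\chi^2ds\ \text{ uniformly on }[0,\tau],\qquad \int_0^\tau\bar DX^m\,dt\le C.$$
*The constant $C$ does not depend on $m$.*

**Proof:** *Step 1: Amplitudes.* For a non-negative sequence $a=(a_j)_{j\ge1}$, set $\Omega_a(s)=\sum_ja_j\min(1,2^js)$. For $0<\alpha\le1/2$,
$$\int_0^\infty\Omega_a^2(s)s^{-1-2\alpha}ds\le C\sum_j(2^{\alpha j}a_j)^2.\tag{4.17}$$
To see this, note that $(2^{\alpha n}\Omega_a(2^{-n}))_{n\in\mathbb Z}$ is the convolution of $(2^{\alpha j}a_j)$ with the summable sequence $\min(2^{\alpha n},2^{(\alpha-1)n})$. Monotonicity of $\Omega_a$ then gives (4.17).

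Given a modulus $\omega$ with right derivative $\omega'$, take
$$a_j=2^{-j}\big(\omega'(2^{-j})-\omega'(2^{1-j})\big)\ge0.$$
On $(2^{-n-1},2^{-n})$, $n\ge0$, the derivative of $\Omega_a$ is $\omega'(2^{-n})-\omega'(1)$. For $s>1$ it is zero. In both cases it lies between $\omega'(2s)-\omega'(1)$ and $\omega'(s)$. Hence
$$\tfrac12\omega(2s)-\omega'(1)s\le\Omega_a(s)\le\omega(s).$$
By (4.17), roughness implies $\sum_j2^{j/2}a_j^2=\infty$ in Family I and $\sum_j2^ja_j^2=\infty$ in Family III.

We also record an elementary bound. Let $P(t)=\sum_j\tilde a_j\cos(2^jt)$, $t\in\mathbb R$, be a finite sum with $\tilde a_j\ge0$. Then
$$\|P\|_\infty\le\Omega_{\tilde a}(1),\qquad \omega_{\chi P}(s)\le C\Omega_{\tilde a}(s)+C\Omega_{\tilde a}(1)\min(s,1)\le C\Omega_{\tilde a}(s).\tag{4.18}$$

*Step 2: Families I and II.* There are $\alpha\in(0,1/2)$ and a non-negative sequence $(e_j)\notin\ell^2$ such that
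$$a_j=2^{-\alpha j}e_j,\qquad b_j=2^{-(1/2-\alpha)j}e_j$$
satisfy $\Omega_a\le C\omega_1$ and $\Omega_b\le C\omega_2$. In Family I, take $\alpha=1/4$ and $b=a$, with $a$ from Step 1. In Family II, take $\alpha=\alpha_1$ and $e_j=1$, and use $\alpha_2\le1/2-\alpha_1$. In both cases $a$ and $b$ are summable.

Let $2^m\ge\lambda_1$. By (4.4), there is a finite set $J\subset\{m,m+1,\dots\}$ such that the number $\gamma>0$ defined by
$$\frac{\gamma^2}2\sum_{j\in J}a_jb_j\operatorname{Re}\hat D(2^j)=1$$
is at most $1/m$. The same bound (4.4) gives $\gamma^2\sum_{j\in J}e_j^2\le C$. Define
$$P_1=\gamma\sum_{j\in J}a_j\cos(2^jt),\qquad P_2=\gamma\sum_{j\in J}b_j\cos(2^jt),\qquad \sigma^m=(\chi P_1,\chi P_2).$$
By (4.18), $\sigma^m\in\Sigma_{C/m}$. Applying (4.17) to the coefficients of $P_1$ and $P_2$ gives $\|\sigma^m\|_{(\alpha)}\le C$. Lemma 4(i) then gives $\bar DX^m\le C$ on $[0,\tau]$.

By (4.3), $\dot X^m=\chi^2P_2DP_1+O(\gamma^2)$. The trigonometric polynomial $P_2DP_1$ has constant term $1$. Its other terms, indexed by $j,l\in J$, have frequencies $|2^j\pm2^l|\ge2^{j-1}$ and amplitudes at most $C\gamma^22^{j/2}a_jb_l$.

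One integration by parts bounds the total contribution of these terms to $X^m(t)$ by $C\gamma^2\sum_{j,l}a_jb_l\le C\gamma^2$. This proves the uniform convergence.

*Step 3: Family III.* We use the following lacunary inequality [21, Chapter V, Theorem 8.20]. For a real trigonometric polynomial whose frequencies are powers of $2$, the $L^2(0,2\pi)$ norm is at most an absolute constant times the $L^1(0,2\pi)$ norm.

Let $P=m^{-1}\sum_{j\in J}a_j\cos(2^jt)$, with $a$ from Step 1 and a finite $J\subset\{m,m+1,\dots\}$. By (4.4), the mean of $(DP)^2$ is at least $C^{-1}m^{-2}\sum_{j\in J}2^ja_j^2$. We can therefore choose $J$ so that the mean of $|DP|$ is at least $m+1$.

Put $Q=DP/\sqrt{1+(DP)^2}$. Since $QDP\ge|DP|-1$, the mean $\mu$ of $QDP$ is at least $m$. Define
$$\sigma^m=(\chi P,\ \chi Q/\mu).$$
By (4.18), $\sigma^m\in\Sigma_{C/m}$. By (4.3), $\dot X^m=\chi^2QDP/\mu+O(m^{-2})$.

The function $QDP/\mu$ is non-negative, has period $2\pi2^{-m}$, and has mean $1$. This gives the uniform convergence and $\int_0^\tau|\dot X^m|dt\le C$. The remaining bound follows from (4.2). ◁

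**Proof of Lemma 2:** Choose $\chi$ as in Lemma 5 with $\int\chi^2=A$, and set $\varphi(t)=\int_0^t\chi^2ds$. Take $\sigma=\sigma^m$ and $X=X^m$. Below, $o(1)$ refers to $m\to\infty$ and is uniform over solutions and over $t\le\tau$.

Put $\eta=e^{-X}y$ and $V=\int_0^t|\dot\eta|ds$. Then $|\eta|\le r_0+V$ on $[0,t]$. By (4.7),
$$\dot\eta=e^{-X}(u+d+R).$$
The functions $X^m$ are uniformly bounded on $[0,\tau]$, so $\bar Dy\le C(|\eta|\bar DX+\bar D\eta)$. Lemma 5 and (4.2) give $\int_0^t\bar Dy\,ds\le C(r_0+V)$.

Here $\theta=0$ and $\|\sigma\|_\infty\to0$. Thus (4.7) yields $\int_0^t|R|ds\le o(1)(r_0+V)$. Since $e^{-X}\le1+o(1)$, we obtain
$$V\le(1+o(1))\int_0^t|u+d|ds+o(1)r_0.$$
Finally,
$$|e^{-\varphi(t)}y(t)-y(0)|\le V+|e^{X(t)-\varphi(t)}-1|(r_0+V).$$
For large $m$, this gives (3.2), and $\sigma^m\in\Sigma_\delta$. ◁

In the next two proofs we may assume $\delta\le1$. We use time shifts of the pulses from Lemma 2. A sum of pulses from the sets $\Sigma_{\delta_n}$ belongs to $\Sigma_\delta$ whenever $\sum_n\delta_n\le\delta$.

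**Proof of Theorem 3:** For each $n\ge1$, place on $(n,n+4^{-n})$ a pulse from Lemma 2 with $e^A=4^n$ and with $\delta4^{-n}$ in place of $\delta$. Their sum $\sigma$ is smooth, belongs to $\Sigma_\delta$, and tends to zero.

Fix a Lipschitz controller and an initial state. Put $s_n=n-2^{-n}$. Define $d$ recursively to be $\pm\delta/n$ on $[s_n,n)$ and zero elsewhere, with the sign of $y(s_n)+2^{-n}u(s_n)$. Use the plus sign if this number is zero or the solution has ceased to exist.

Suppose that the maximal solution is bounded. By Lemma 1 it is global. Below, $C$ may depend on this solution but not on $n$.

For $n\ge2$, $\sigma$ vanishes on $[n-3/4,n]$. On that interval $\dot y=u+d$, and $w$ solves the homogeneous Dirichlet heat equation. Therefore $|\dot y|$, $|\dot z|$ and $\|w_t\|$ are at most $C$ on $[s_n,n]$. It follows that $|u(t)-u(s_n)|\le C2^{-n}$ there. The choice of sign gives
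$$|y(n)|\ge\frac{\delta2^{-n}}n-C4^{-n}.$$
Applying (3.2) to the $n$-th pulse, we obtain
$$|y(n+4^{-n})|\ge4^n\big(|y(n)|-C4^{-n}\big)\ge\frac{\delta2^n}n-C.$$
The right-hand side tends to infinity, a contradiction. ◁

**Proof of Theorem 4:** For $n\ge0$ put $H_n=(2+c_0)2^{n+2}H$. Choose $\tau_n,\delta_n\in(0,1]$ such that
$$T:=\sum_n\tau_n\le T_0,\qquad \sum_n\delta_n\le\delta,\qquad \sum_n\Big(2\tau_n\big(\rho(H_n)+H\big)+\delta_nH_n\Big)\le\frac1{4H}.\tag{4.19}$$
Let $t_n=\sum_{j<n}\tau_j$. On $(t_n,t_{n+1})$ place the pulse from Lemma 2 with parameters $A=\ln2$, $\tau_n$ and $\delta_n$. Let $\sigma$ be the sum of these pulses. Join the corresponding functions $\varphi$ into one continuous non-decreasing function with $\varphi(t_n)=n\ln2$.

Consider a solution with the stated data that obeys (3.1) on some interval $[0,T')$, $T'\le T$. Put $v=e^{-\varphi}y$. Suppose that, up to a time $t$,
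$$|v-y(0)|\le\frac1{2H},\qquad |z-z(0)|\le1.\tag{4.20}$$
Then $|y|\le2^{n+2}H$ on $[0,\min(t,t_{n+1})]$. By (4.6), $|y|+\|w\|+|z|\le H_n$ on the same interval. Hence $|u|+|\dot z|\le\rho(H_n)$ there.

By (3.2), at times $s\in[t_n,t_{n+1}]\cap[0,t]$,
$$|v(s)-v(t_n)|\le2\tau_n\big(\rho(H_n)+H\big)+\delta_nH_n.$$
Summing over $n$ and using (4.19) gives $|v-y(0)|\le1/(4H)$ and $|z-z(0)|\le1/4$ up to time $t$. By continuity, (4.20) holds on all of $[0,T')$.

Consequently $|y(t)|\ge2^n/(2H)$ for $t\in[t_n,T')$. This proves the blow-up when $T'=T$.

The same argument bounds the solution whenever $T'<T$. For a Lipschitz controller, Lemma 1 applied with finitely many pulses then shows that the solution exists on $[0,T)$. ◁

**Proof of Theorem 2:** Suppose that (a) holds. Take $\alpha=1/4$ in Family I and $\alpha=1/2$ in Family III. In Family II, take $\alpha\in(0,1/2)$ with $\alpha<\alpha_1$ and $1/2-\alpha<\alpha_2$. In each case $\|\sigma\|_{(\alpha)}\le C\delta$ on $\Sigma_\delta$, so Theorem 1 gives (b).

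A DADS controller is a Lipschitz controller, so (b) implies (c). Theorem 3 shows that (c) fails for rough pairs, so (c) implies (a). ◁

## 5. Concluding Remarks

The ability of DADS to bypass small-gain conditions survives a boundary coupling for which bounded outputs can produce unbounded perturbations. Its indifference to the time variation of the parameters does not survive. In each of the three families studied here, DADS succeeds exactly when some Lipschitz controller can keep the closed loop bounded.

We have not treated arbitrary pairs of unequal moduli, or a merely bounded $\sigma_1$ together with a regular $\sigma_2$. Unlike [14], we have not made the dependence of the constants on the coupling strength explicit. The lower bounds do not apply to controllers that measure the flux itself, or to singular gains that violate (3.1).

## References

[1] C. Bandle, J. von Below and W. Reichel, "Parabolic Problems with Dynamical Boundary Conditions: Eigenvalue Expansions and Blow Up", *Rendiconti Lincei Matematica e Applicazioni*, 17, 2006, 35–67.

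[2] T. Berger, M. Puche and F. L. Schwenninger, "Funnel Control in the Presence of Infinite-Dimensional Internal Dynamics", arXiv:1912.02453.

[3] Yu. A. Brudnyi and N. Ya. Krugljak, *Interpolation Functors and Interpolation Spaces*, North-Holland, 1991.

[4] F. Colombini, E. De Giorgi and S. Spagnolo, "Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps", *Annali della Scuola Normale Superiore di Pisa*, 6, 1979, 511–559.

[5] H. Doss, "Liens entre équations différentielles stochastiques et ordinaires", *Annales de l'Institut Henri Poincaré B*, 13, 1977, 99–125.

[6] S. Fackler, "J.-L. Lions' Problem Concerning Maximal Regularity of Equations Governed by Non-Autonomous Forms", *Annales de l'Institut Henri Poincaré C*, 34, 2017, 699–709.

[7] T. Govindaraj, A. Hastir, L. Paunonen and T. Reis, "Funnel Control for Passive Infinite-Dimensional Systems", arXiv:2510.01027.

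[8] A. Hastir, R. Hosfeld, F. L. Schwenninger and A. A. Wierzba, "BIBO Stability for Funnel Control: Semilinear Internal Dynamics with Unbounded Input and Output Operators", arXiv:2302.09175.

[9] A. Ilchmann and E. P. Ryan, "Universal λ-Tracking for Nonlinearly-Perturbed Systems in the Presence of Noise", *Automatica*, 30, 1994, 337–346.

[10] Z.-P. Jiang, A. R. Teel and L. Praly, "Small-Gain Theorem for ISS Systems and Applications", *Mathematics of Control, Signals, and Systems*, 7, 1994, 95–120.

[11] I. Karafyllis, A. Aslanidis and M. Krstic, "Partial-State Deadzone-Adapted Disturbance Suppression Control for Strict-Feedback Systems", arXiv:2610.05797.

[12] I. Karafyllis and M. Krstic, "Deadzone-Adapted Disturbance Suppression Control for Global Practical IOS and Zero Asymptotic Gain to Matched Uncertainties", arXiv:2311.07938.

[13] I. Karafyllis and M. Krstic, *Robust Adaptive Control: Deadzone-Adapted Disturbance Suppression*, SIAM, 2025.

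[14] I. Karafyllis and M. Krstic, "Partial-State DADS Control for Matched Unmodeled Dynamics", *Automatica*, 188, 2026, 112930. Equation and theorem numbers refer to arXiv:2507.18609.

[15] I. Karafyllis and M. Krstic, "Beyond Nonlinear Small-Gain Design: DADS with Partial-State Feedback", arXiv:2605.21344.

[16] J. Kurzweil and J. Jarník, "Limit Processes in Ordinary Differential Equations", *Zeitschrift für angewandte Mathematik und Physik*, 38, 1987, 241–256.

[17] M. Puche, T. Reis and F. L. Schwenninger, "Funnel Control for Boundary Control Systems", arXiv:1903.03599.

[18] H. J. Sussmann, "On the Gap Between Deterministic and Stochastic Ordinary Differential Equations", *Annals of Probability*, 6, 1978, 19–41.

[19] G. A. Susto and M. Krstic, "Control of PDE–ODE Cascades with Neumann Interconnections", *Journal of the Franklin Institute*, 347, 2010, 284–314.

[20] L. C. Young, "An Inequality of the Hölder Type, Connected with Stieltjes Integration", *Acta Mathematica*, 67, 1936, 251–282.

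[21] A. Zygmund, *Trigonometric Series*, Vol. I, 2nd edition, Cambridge University Press, 1959.
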